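# Random Restrictions of Codes Cannot Be Derandomized Unless Random Codes Have Short Distance Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

*Saraf and Yekhanin proved that a $k$-dimensional linear code of constant relative distance stays good when restricted to $O(k)$ random coordinates. Hence $O(k)$ random points allow noisy interpolation in any $k$-dimensional space $L\subseteq\mathbb F_q[x]$ of polynomials of degree at most $d\le q/2$. We give a conditional proof that the randomness is necessary.*

*Our main theorem is a reduction. An efficient deterministic algorithm that finds restrictions of relative distance $\alpha$ yields short certificates that a random linear code has relative distance $\alpha/3$. Such certificates do not exist if learning parity with noise (LPN), over the same field and at noise rate $\alpha/3$, is hard for nondeterministic circuits. Assuming that they do not exist, we obtain the following.*

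- *For $k\le d\le\mathrm{poly}(k)$, no efficient deterministic algorithm finds an $\alpha$-noisy interpolating set of size at most $d+1$ for every $L$. The special case where $L$ is spanned by monomials remains open.*
- *Over a fixed field, every efficient algorithm that restricts good codes to $s$ coordinates errs with probability at least $2^{-O(s)}$ on some input. For small constant $\alpha$ and $s$ above a suitable multiple of $k$, uniform sampling matches this up to the constant in the exponent.*
- *Over a fixed field, no efficient deterministic algorithm computes code sparsifiers of size $\mathrm{poly}(k)$ and distortion $1/(6\alpha)$.*

*We also prove, with no assumption, matching exponential bounds for deterministic algorithms that access a code over a large field only through rank queries.*

## 1 Introduction

Random restriction is a basic way to raise the rate of a code. Saraf and Yekhanin [16] showed that restricting any $[N,k,\delta N]_q$ code to $O_\delta(k)$ random coordinates leaves relative distance $\Omega(\delta)$, except with probability $\exp(-\Omega_\delta(k))$. They deduced that polynomials with $k$ prescribed monomials, of degree at most $q/2$, have noisy interpolating sets of size $O(k)$. They then asked for explicit sets.

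Their proof uses only two facts about these polynomials: they form a linear space, and their degree is bounded. The natural approach to their question is therefore to derandomize the general theorem. Later work has reduced the randomness used in puncturing [6, 13], but has not removed it.

Given a basis of a $k$-dimensional space of polynomials of degree at most $d$, a deterministic algorithm has two easy options. It can find $k$ points that determine the polynomial, which guarantees relative distance $1/k$. Or it can ignore the space and output any $2d$ points, which gives relative distance $1/2$. We show, under a hardness hypothesis, that little more is possible. For example, take $d=k^{100}$. Then $O(k)$ random points give constant relative distance, but no efficient deterministic algorithm achieves this with even $d+1$ points. Under the low-noise form of the hypothesis it cannot achieve relative distance $k^{-1+\epsilon}$.

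The hypothesis is that the minimum distance of a random linear code has no short certificates. It follows from the hardness of LPN against nondeterministic circuits, in the sense of Rudich's demi-bits [15]. This kind of hardness is stronger than the usual cryptographic one. Some hypothesis is needed, since good restrictions can be found deterministically if $\mathrm P=\mathrm{NP}$. There is no conflict with the conjecture $\mathrm P=\mathrm{BPP}$, because no efficient test for a good restriction is known.

We do not settle the question of [16] for spaces spanned by monomials. Our results show that, under the hypothesis, a solution must use more than linearity and the degree bound.

The proof has two steps. First we run the algorithm on a random subcode of a fixed code with large distance and large dual distance. Every such input is legal, yet any $s$ of its rows are uniformly random. This gives a family of certifiably good tuples of rows. The family may be exponentially sparse, but it is well spread. Second, we show that sums of two rows of a random matrix contain many tuples from any spread family, and that these tuples can be chosen to cover the rows evenly. Such a cover certifies the distance of the matrix.

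Spread families come from work on sunflowers [2], and [12] studies them by second moments. We need only an elementary variance bound, which we prove.

### 1.1 Code sparsification

Khanna, Putterman and Sudan [9, 10] showed that every linear code has a weighted set of nearly linearly many coordinates, in terms of its dimension, that approximately preserves all weights. They also gave a randomized polynomial-time algorithm to find one. For cut codes of graphs there is a deterministic algorithm [3].

We show that, under our hypothesis, there is none for general linear codes. This holds for every polynomial bound on the size of the sparsifier. Under the low-noise form of the hypothesis it holds even for distortion $k^{1-\epsilon}$.

### 1.2 Remote points

The closest earlier results concern range avoidance and the remote point problem. The latter, introduced in [1], asks for a vector far from a given linear code. Ilango, Li and Williams [7] gave conditional evidence that range avoidance has no efficient deterministic algorithm. Chen and Li [4] used assumptions against nondeterministic adversaries to treat restricted circuits and remote points. Ren, Wang and Zhong [14] and Li, Ren and Zhong [11] obtained such hardness from demi-bits, and [11] covers remote points for linear codes. We borrow from these papers the idea that a solver which never errs produces certificates. Their LPN-type hypotheses are over $\mathbb F_2$, and their parameters and quantifiers need not coincide with ours.

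One special case of sparsification is directly tied to remote points. If a set contains half the coordinates of a binary code and meets the support of each codeword in almost exactly half, its indicator vector is remote. This observation does not reach our setting, where the output may be weighted, tiny and very lossy. Moreover, our inputs are promised to have distance $\delta N$. For such codes a remote point is trivial to find: take any vector of weight $\lfloor\delta N/2\rfloor$.

### 1.3 Organization

Section 2 fixes notation and states the hypothesis. Section 3 proves the reduction and applies it to codes and to interpolation. Section 4 treats sparsification. Section 5 contains the unconditional bounds for rank queries.

## 2 Notation

- $\mathrm{wt}(c)$ is the Hamming weight of $c$. An $[N,k,D]_q$ code is a $k$-dimensional subspace of $\mathbb F_q^N$ with minimum distance at least $D$. Generator matrices have one row per coordinate.
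- A nonempty multi-set $S$ of vectors in $\mathbb F_q^k$ is *$\alpha$-good* if, for every $x\ne0$, at least $\alpha|S|$ of its elements $u$ satisfy $u\cdot x\neq0$. A multi-set of coordinates of a code is $\alpha$-good if the corresponding rows are. Always $0<\alpha\le1$.
- A multi-set $S\subseteq\mathbb F_q$ is an *$\alpha$-noisy interpolating set* for a space $L$ of polynomials if the values on $S$ determine each $f\in L$ despite up to $\alpha|S|$ errors. The evaluation code on $S$ then has distance at least $2\lfloor\alpha|S|\rfloor+1$, so $S$ is $\alpha$-good. Conversely, an $\alpha$-good set is $\alpha/3$-noisy interpolating.
- An *efficient algorithm* is a family of circuits of size $\mathrm{poly}(k)$, possibly randomized. Size includes the inputs. In asymptotic statements, $s,d,\log q,1/\alpha$ and $\Delta$ are polynomially bounded functions of $k$.

**Definition 1** *A $\mu$-certifier for $m\times k$ matrices over $\mathbb F_q$ is a nondeterministic circuit that accepts at least half of all $G\in\mathbb F_q^{m\times k}$, and accepts $G$ only if $\mathrm{wt}(Gx)\ge\mu m$ for every $x\ne0$.*

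**Hypothesis $\mathrm H(q,\mu)$.** *There is no family of $\mu(k)$-certifiers over $\mathbb F_{q(k)}$, one for each large $k$, of size $\mathrm{poly}(k)$. The number of rows may be any polynomially bounded function of $k$.*

To see the link with LPN, write $G=(A\mid b)$. A certifier accepts half of all pairs $(A,b)$, and it rejects every pair with $b=Ay+e$ and $\mathrm{wt}(e)<\mu m$. It is thus a nondeterministic attack on LPN.

The hypothesis gets stronger as $\mu$ decreases. It is false for $\mu=1/(k+2)$, where a rank computation is a certifier. We know of no attack for $\mu=k^{-1+\epsilon}$ with fixed $\epsilon>0$. We call this range the *low-noise form*.

Note also that $\mathrm H(2,\mu/a)$ implies $\mathrm H(2^a,\mu)$. Indeed, combine the rows of a random binary $am\times k$ matrix in groups of $a$, using a basis of $\mathbb F_{2^a}$ as coefficients. The result is a random $m\times k$ matrix over $\mathbb F_{2^a}$. If it has distance $\mu m$, so does the binary matrix.

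The reduction uses one external result. It is the set lower bound protocol of Goldwasser and Sipser [5], with the verifier's coins fixed as advice after amplification.

**Fact 2** *Let $Q(y,z)$ be a circuit of size $T$, and let $t>0$. There is a nondeterministic circuit of size $\mathrm{poly}(T)$ that accepts every $y$ for which $Q(y,\cdot)$ has at least $t$ solutions, and rejects every $y$ for which it has at most $t/2$.*

## 3 Finding good restrictions is as hard as certifying distance

Our main result is Theorem 7. It rests on three lemmas.

Fix integers $k<s\le N$ and row vectors $g_1,\dots,g_N\in\mathbb F_q^K$, any $s$ of which are linearly independent. A matrix $X\in\mathbb F_q^{K\times k}$ of rank $k$ specifies the code with rows $g_1X,\dots,g_NX$.

An *$(s,\alpha)$-selector* is a randomized circuit that, given such an $X$, outputs a nonempty multi-set of at most $s$ coordinates. Its *error* is the maximum over $X$ of the probability that the output is not $\alpha$-good. We write $T$ for a common upper bound on the size of the selector, the size of a circuit for $i\mapsto g_i$, and the numbers $s$, $K$ and $\log q$.

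**Definition 3** *A pattern is a pair $(u,w)$, where $u=(u_1,\dots,u_s)\in(\mathbb F_q^k)^s$, and $w\in\mathbb Z_{\ge0}^s$ has sum $|w|$ between $1$ and $s$. It is $\alpha$-good if the multi-set with $w_l$ copies of each $u_l$ is $\alpha$-good.*

*A distribution $P$ on patterns is $R$-spread if it is invariant under permutations of $[s]$ and, for every nonempty $I\subseteq[s]$ and every $v\in(\mathbb F_q^k)^I$,*

$$P[u_I=v]\le (R/q^k)^{|I|}.\tag{1}$$

*An $\alpha$-checker for $P$ is a nondeterministic circuit that accepts every pattern in the support of $P$, and accepts only $\alpha$-good patterns.*

**Lemma 4** *Suppose there is an $(s,\alpha)$-selector with error at most $\beta=(s/(100N))^s$. Then there is a $4N$-spread distribution with an $\alpha$-checker of size $\mathrm{poly}(T)$. If the selector never repeats a coordinate, then $w\in\{0,1\}^s$ throughout the support.*

**Proof:** Consider the following experiment.

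1. Choose $X\in\mathbb F_q^{K\times k}$ uniformly, and abort if its rank is below $k$.
2. Run the selector. Extend the support of its output to exactly $s$ distinct coordinates by adding the first unused ones.
3. List these coordinates in a uniformly random order $i_1,\dots,i_s$. Output $(u,w)$, where $u_l=g_{i_l}X$ and $w_l$ is the multiplicity of $i_l$ in the selector's output.

Since $K\ge s>k$, the experiment aborts with probability at most $\sum_{j<k}q^{j-K}\le1/2$. Put

$$\nu(u,w)=q^{ks}\Pr[\text{the experiment outputs }(u,w)].$$

Call a pattern *heavy* if $\nu(u,w)\ge\theta$, where $\theta=4^{-s-1}$. There are $q^{ks}$ choices of $u$ and at most $\binom{2s}{s}\le4^s$ choices of $w$. So the experiment outputs a non-heavy pattern with probability at most $1/4$, and a heavy one with probability at least $1/4$. Let $P$ be the distribution of the output conditioned on being heavy. It is invariant under permutations.

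For any fixed set of at most $s$ indices $i$, the vectors $g_iX$ are independent and uniform. A union bound over the indices occupying the positions in $I$ gives

$$P[u_I=v]\le4N^{|I|}q^{-k|I|}.$$

Hence $P$ is $4N$-spread.

Now let $(u,w)$ be a pattern that is not $\alpha$-good, and fix distinct indices $i_1,\dots,i_s$. For the experiment to output $(u,w)$ using these indices, three things must happen.

- We need $g_{i_l}X=u_l$ for all $l$. This has probability $q^{-ks}$.
- The matrix $X$ must have rank $k$ and the selector must err on it. For each $X$ this has probability at most $\beta$.
- The correct order must be chosen. This has probability $1/s!$.

Summing over the indices,

$$\nu(u,w)\le\binom Ns\beta\le(e/100)^s\le32^{-s}\le\theta/2.$$

A run of the experiment consists of $X$, the selector's coins and a permutation. All runs are equally likely, so $\nu(u,w)$ is a fixed multiple of the number of runs that output $(u,w)$. Fact 2 now gives a circuit that accepts all heavy patterns and rejects all patterns that are not $\alpha$-good. ■

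For an $R$-spread distribution $P$, let $\varphi(v)=q^{ks}P[u=v]$. This is the density of $u$ with respect to the uniform distribution. For uniform $u$ we have $\mathbb E\varphi=1$, and (1) says that $\mathbb E[\varphi\mid u_I]\le R^{|I|}$.

**Lemma 5** *Let $0\le\psi\le\varphi$ and $M\ge Rs$. Let $Y_1,\dots,Y_s$ be mutually independent indexed families of random vectors in $\mathbb F_q^k$. Suppose that each family has at least $M$ members, and that its members are uniform and pairwise independent. Let $\overline\psi$ be the average of $\psi$ over $Y_1\times\dots\times Y_s$. Then*

$$\mathbb E\overline\psi=\mathbb E\psi,\qquad \mathrm{Var}\,\overline\psi\le 2Rs/M.$$

**Proof:** Every tuple in the product is uniform, which gives the mean.

Consider two choices of one member from each family, and let $I$ be the set of families where the choices coincide. The resulting tuples $u,u'$ share $u_I$ and are otherwise independent and uniform. So the covariance of $\psi(u)$ and $\psi(u')$ is zero if $I$ is empty. Otherwise it is at most

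$$\mathbb E\big[\mathbb E[\psi\mid u_I]^2\big]\le R^{|I|}\,\mathbb E\psi\le R^{|I|}.$$

A given $I$ arises for at most a fraction $M^{-|I|}$ of the pairs of choices. Therefore

$$\mathrm{Var}\,\overline\psi\le\sum_{I\ne\emptyset}(R/M)^{|I|}=(1+R/M)^s-1\le 2Rs/M.\qquad■$$

One good pattern involves few rows of a large matrix, and its weight may sit on fewer still. The next lemma combines many patterns so that the rows are used almost equally.

**Lemma 6** *Suppose that an $R$-spread distribution $P$ has an $\alpha$-checker of size $T'$. Put*

$$M=\left\lceil\frac{5000Rs^3}{(q-1)\alpha^2}\right\rceil,\qquad m=2sM.$$

*Then there is an $\alpha/3$-certifier for $m\times k$ matrices over $\mathbb F_q$ of size $\mathrm{poly}(T',m,1/\alpha)$.*

**Proof:** Name the rows of $G$ as $a_{l,i}$ and $b_{l,j}$, where $l\in[s]$ and $i,j\in[M]$. Let $\Omega$ be the set of sequences $r=(i_l,j_l,\lambda_l)_{l\in[s]}$ with $i_l,j_l\in[M]$ and $\lambda_l\in\mathbb F_q^*$. For $r\in\Omega$ put

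$$u_l(r)=a_{l,i_l}+\lambda_l\,b_{l,j_l}.$$

A *test* is a pair $(r,w)$ such that the checker accepts $(u(r),w)$. Its *load* is a vector in $\mathbb R^m$, indexed by the rows of $G$. For each $l$ it has the entry $w_l/|w|$ at row $a_{l,i_l}$ and at row $b_{l,j_l}$, and it is zero elsewhere. The entries of a load sum to $2$, and their squares sum to at most $2$. Let $\mathbf h\in\mathbb R^m$ have all entries equal to $2/m$.

The certifier guesses $t=\lceil72m/\alpha^2\rceil$ tests, with their witnesses for the checker. It accepts if their average load is within $\alpha/3$ of $\mathbf h$ in the $\ell_1$ norm.

*Soundness.* Let $x\ne0$, and let $\mathbf e\in\{0,1\}^m$ indicate the support of $Gx$. If $u_l(r)\cdot x\neq0$, then one of the two rows forming $u_l(r)$ lies in this support. The pattern of a test is $\alpha$-good, so its load has inner product at least $\alpha$ with $\mathbf e$. The same holds for the average load. If the certifier accepts, then

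$$2\,\mathrm{wt}(Gx)/m=\langle \mathbf h,\mathbf e\rangle\ge\alpha-\alpha/3,$$

and so $\mathrm{wt}(Gx)\ge\alpha m/3$.

*Completeness.* Let $G$ be uniform. Give each pair $(r,w)$ the mass

$$\pi(r,w)=q^{ks}\,P[(u(r),w)]\,/\,|\Omega|.$$

Every pair of positive mass is a test. Let $Z$ be the total mass, and let $\Lambda$ be the sum of the loads weighted by $\pi$. Then $\|\Lambda\|_1=2Z$. We show that $\Lambda$ is usually close to $\mathbf h$.

Define

$$\psi_l(v)=q^{ks}\sum_w P[(v,w)]\,\frac{w_l}{|w|}.$$

Then $0\le\psi_l\le\varphi$. By permutation invariance, $\mathbb E\psi_l=1/s$. The entry of $\Lambda$ at row $a_{l,i}$ is $1/M$ times the average of $\psi_l(u(r))$ over all $r$ with $i_l=i$. The entry at row $b_{l,j}$ has the same description with $j_l=j$.

Distinct triples $(i,j,\lambda)$ give combinations $a_{l,i}+\lambda b_{l,j}$ whose coefficient vectors are not proportional. These combinations are therefore uniform and pairwise independent. After fixing $i$ or $j$, there remain $M(q-1)\ge Rs$ of them. Different values of $l$ use disjoint rows. By Lemma 5, each of the averages above has mean $1/s$ and standard deviation at most

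$$\sigma=\sqrt{\frac{2Rs}{M(q-1)}}\le\frac{\alpha}{50s}.$$

Each entry of $\Lambda$ thus has mean $1/(sM)=2/m$, and

$$\mathbb E\|\Lambda-\mathbf h\|_1\le m\sigma/M=2s\sigma\le\alpha/25.$$

By Markov's inequality, at least half of all $G$ satisfy $\|\Lambda-\mathbf h\|_1\le\alpha/12$.

Fix such a $G$. Then $|2Z-2|\le\alpha/12$, so $Z>0$ and

$$\|\Lambda/Z-\mathbf h\|_1\le|2-2Z|+\|\Lambda-\mathbf h\|_1\le\alpha/6.$$

Draw $t$ tests independently from the distribution $\pi/Z$. Their average load has mean $\Lambda/Z$, and its expected squared $\ell_2$ distance from the mean is at most $2/t$. Its expected $\ell_1$ distance from the mean is therefore at most $\sqrt{2m/t}\le\alpha/6$. So some list of $t$ tests makes the certifier accept. ■

**Theorem 7** *Let $k<s\le N$, and let any $s$ of the vectors $g_1,\dots,g_N$ be linearly independent. Suppose there is an $(s,\alpha)$-selector with error at most $(s/(100N))^s$.*

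1. *There is an $\alpha/3$-certifier for $m\times k$ matrices over $\mathbb F_q$, where $m=O(s+s^4N/(q\alpha^2))$. Its size is $\mathrm{poly}(T,m,1/\alpha)$.*
2. *Suppose also that the selector never repeats a coordinate. Put $B=1+\lceil\log_q(16Ns)\rceil$ and $m=sB$. Then there is an $(\alpha k/m)$-certifier for $m\times k$ matrices, of size $\mathrm{poly}(T)$.*

**Proof:** Part 1 follows from Lemmas 4 and 6 with $R=4N$.

For part 2, split the rows of $G$ into $s$ groups of $B$. Let $Y_l$ consist of the combinations of the rows in group $l$ whose first nonzero coefficient is $1$. For uniform $G$ these are uniform and pairwise independent, and there are at least $q^{B-1}\ge4Rs$ of them. The certifier guesses $u\in Y_1\times\dots\times Y_s$ and $w\in\{0,1\}^s$, and runs the checker of Lemma 4.

By Lemma 5 and Chebyshev's inequality, $\overline\varphi>0$ with probability at least $1/2$. In that case some guess lies in the support of $P$, and $G$ is accepted.

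Conversely, an $\alpha$-good multi-set spans $\mathbb F_q^k$, so an accepted pattern has $|w|\ge k$. For each $x\neq0$, at least $\alpha k$ indices $l$ then satisfy $u_l\cdot x\ne0$. Each of the corresponding groups contains a nonzero coordinate of $Gx$. ■

The theorem covers deterministic algorithms, whose error is zero. It also covers zero-error algorithms that may give up with probability $1/2$, and pseudodeterministic algorithms, which output one fixed correct answer with probability $2/3$. For both, polynomially many repetitions bring the error below the required bound.

We first apply it over a fixed field.

**Theorem 8** *Fix a prime power $q$ and $0<\delta<1-1/q$. There is an integer $c$ with the following property. Assume $\mathrm H(q,\alpha/3)$, and let $k<s\le\mathrm{poly}(k)$. Consider any efficient algorithm that is given a generator matrix of a $[cs,k,\delta cs]_q$ code and outputs a multi-set of at most $s$ coordinates. For infinitely many $k$, there is an input on which the output fails to be $\alpha$-good with probability greater than $(100c)^{-s}$.*

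**Proof:** Put $N=cs$ and $K=\lceil s(1+\log_2(ec))\rceil+2$. Choose $g_1,\dots,g_N\in\mathbb F_q^K$ at random. The probability that some $s$ of them are dependent is at most $\binom Nsq^{s-K}\le1/4$. By Hoeffding's inequality, the probability that they do not form a $\delta$-good multi-set is at most

$$q^K\exp\big(-2(1-1/q-\delta)^2cs\big).$$

This is below $1/2$ once $c$ is large in terms of $q$ and $\delta$. Fix vectors that avoid both events, and build them into the circuit.

For every $X$ of rank $k$, the rows $g_iX$ generate an $[N,k,\delta N]_q$ code. An algorithm violating the theorem is therefore a selector with error at most $(s/(100N))^s$ for all large $k$. Theorem 7 then contradicts the hypothesis. ■

For comparison, $s$ uniformly random coordinates fail to be $\delta/2$-good with probability at most $q^ke^{-\delta s/8}$. This is $2^{-\Omega(s)}$ once $s$ exceeds a suitable multiple of $k$. Under $\mathrm H(q,\delta/6)$, looking at the code can thus improve only the constant in the exponent.

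### 3.1 Noisy interpolation in spaces of polynomials

For polynomials the lower bound reaches the number of points given by the degree.

**Theorem 9** *Let $k\le d\le\mathrm{poly}(k)$ and $q\ge2d$, and assume $\mathrm H(q,\alpha/3)$. Consider algorithms that are given a basis of a $k$-dimensional space $L\subseteq\mathbb F_q[x]$ of polynomials of degree at most $d$. No efficient deterministic algorithm does either of the following for all large $k$ and all $L$:*

1. *output an $\alpha$-noisy interpolating set for $L$ of size at most $d+1$;*
2. *output a set of some size $t\ge d+1$ on which every nonzero $f\in L$ has at least $t-d+\alpha d$ nonzero values.*

**Proof:** Take $N=q$, $s=K=d+1$, and $g_a=(1,a,\dots,a^d)$ for $a\in\mathbb F_q$. Any $s$ of these vectors are independent. The columns of $X$ are the coefficient vectors of a basis of $L$.

An algorithm for the first task is an $(s,\alpha)$-selector with error zero. Given an algorithm for the second task, keep only $d+1$ of its points. Every nonzero $f\in L$ retains at least $1+\alpha d\ge\alpha(d+1)$ nonzero values, so we again get such a selector.

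In both cases Theorem 7 gives $\alpha/3$-certifiers of polynomial size, with $m=O(d^4/\alpha^2)$. ■

Every set of $t$ points gives $t-d$ nonzero values. So part 2 says that a deterministic algorithm cannot beat the degree bound by $\alpha d$.

For sets of linear size a linear number of rows suffices. Let $d=O(k)$, let $\alpha$ be constant, and let $q\ge16$. Then $B\le4$ in part 2 of Theorem 7. An algorithm for the first task that outputs distinct points would thus certify that a random code of length $O(k)$ has distance $\Omega(k)$.

For spaces spanned by monomials we get hardness when the points must come from a given list.

**Corollary 10** *Let $q=2^k$, and let $L$ be spanned by the $k$ monomials $x,x^2,x^4,\dots,x^{q/2}$. Assume $\mathrm H(2,\alpha/3)$, and let $k<s\le\mathrm{poly}(k)$. No efficient deterministic algorithm, given a $1/9$-noisy interpolating multi-set for $L$ of size $O(s)$, always finds an $\alpha$-noisy interpolating multi-set of size at most $s$ among its points.*

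**Proof:** Identify $\mathbb F_q$ with $\mathbb F_2^k$. The space $L$ consists of all $\mathbb F_2$-linear maps from $\mathbb F_q$ to itself. It contains every linear functional, and the kernel of each nonzero map lies in a hyperplane. So a multi-set of points is $\alpha$-good for $L$ exactly when it is $\alpha$-good as a multi-set in $\mathbb F_2^k$. Apply Theorem 8 over $\mathbb F_2$ with $\delta=1/3$, using the rows of the generator matrix as the points. ■

## 4 Code sparsification

**Definition 11** *A sparsifier of size $s$ and distortion $\Delta$ for a code $C\subseteq\mathbb F_q^N$ is a vector $p$ of $N$ nonnegative rationals, at most $s$ of them nonzero, such that for every $y\in C$,*

$$\mathrm{wt}(y)\le\sum_{i:\,y_i\ne0}p_i\le\Delta\cdot\mathrm{wt}(y).\tag{2}$$

**Theorem 12** *Fix a prime power $q$. Let $k\le s\le\mathrm{poly}(k)$, and assume $\mathrm H(q,1/(18\Delta))$. No efficient deterministic algorithm computes a sparsifier of size $s$ and distortion $\Delta$ for every $k$-dimensional code over $\mathbb F_q$. This holds already for codes of length $O(s)$ and relative distance at least $1/3$.*

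**Proof:** Let $p$ be a sparsifier for an $[N,k,N/3]_q$ code $C$. Set $p_i=0$ at each coordinate that vanishes on all of $C$. This does not affect (2). Let $W=\sum_ip_i$.

A uniformly random codeword is nonzero at each remaining coordinate with probability $1-1/q$. Averaging the upper bound in (2) therefore gives $W\le\Delta N$.

Take $\lceil sp_i/W\rceil$ copies of each coordinate $i$. This multi-set has size at most $2s$. By the lower bound in (2), each nonzero codeword is nonzero on at least $sN/(3W)\ge s/(3\Delta)$ of its elements. So the multi-set is $1/(6\Delta)$-good. This contradicts Theorem 8 with $\delta=1/3$ and with $2s$ in place of $s$. ■

For example, $\mathrm H(2,1/36)$ rules out distortion $2$ for binary codes. The low-noise form of the hypothesis rules out distortion $k^{1-\epsilon}$. On these inputs that exponent is the best possible, since weight $N$ on each of $k$ independent coordinates gives distortion $3k$.

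The theorem also applies to Cayley graphs. Use the rows of a binary generator matrix $G$ as generators of $\mathbb F_2^k$. The Laplacian eigenvalue at the character indexed by $x$ is $2\,\mathrm{wt}(Gx)$. As observed in [9], sparsifying the code is therefore the same as spectrally sparsifying the graph by reweighting its generators. Under the hypothesis of Theorem 12, no deterministic algorithm does this in time polynomial in the length of the list of generators.

## 5 Rank queries

A *rank query* names a set of coordinates and returns the rank of the corresponding rows. The analysis in [16] uses only such ranks. Here we determine, with no hypothesis, the exponential cost of making it deterministic.

The upper bound applies conditional expectations to the rank increment argument of [16].

**Theorem 13** *Let $1\le D\le k$ be an integer. Given an $[N,k,\delta N]_q$ code, one can deterministically find a multi-set of at most $10k/\delta$ coordinates on which every nonzero codeword has weight greater than $D$. The algorithm accesses the code only through rank queries, and takes $4^D\,\mathrm{poly}(N,1/\delta)$ steps.*

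**Proof:** Keep $2D$ blocks of coordinates, initially empty. For each set $J$ of $D$ blocks, let $\kappa_J$ be the dimension of the space of codewords that vanish on all blocks outside $J$. Put

$$\Phi=\sum_{J:\,\kappa_J>0}2^{\kappa_J}.$$

Initially $\Phi\le2^{k+2D}$.

Suppose we add a random coordinate to a random block, and fix $J$ with $\kappa_J>0$. The block lies outside $J$ with probability $1/2$. A fixed nonzero codeword in the space defining $\kappa_J$ is nonzero at the new coordinate with probability at least $\delta$. If both events occur, the term of $J$ drops by at least half. No term ever increases. So some choice of coordinate and block multiplies $\Phi$ by at most $1-\delta/4$. We find such a choice by trying all of them.

After $\lceil3(k+2D)/\delta\rceil\le10k/\delta$ steps we have $\Phi<1$, so every $\kappa_J$ is zero. A codeword of weight at most $D$ on the chosen multi-set vanishes outside some $D$ blocks, and hence is zero. ■

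For constant $\delta$ and $\alpha\le\delta/10$, this finds an $\alpha$-good multi-set of size $O(k)$ in $2^{O(\alpha k)}\mathrm{poly}(N)$ steps. In polynomial time it reaches $\alpha=\Omega((\log k)/k)$. Under the low-noise form of the hypothesis, Theorem 8 shows that this cannot be improved by a factor $k^{\epsilon}$.

For rank queries the exponent $\alpha k$ is optimal unconditionally. The proof hides a dependent set, as is customary for matroid oracle bounds [8].

**Theorem 14** *Let $2\le k\le s$, $N=2s$ and $q>2^N$. Suppose that a deterministic algorithm, using only rank queries, finds an $\alpha$-good multi-set of at most $s$ coordinates for every $[N,k,N/2]_q$ code. Then it makes at least $e^{\alpha k/2}/2$ queries on some input.*

**Proof:** Fix a hyperplane $\Pi\subset\mathbb F_q^k$. For $H\subseteq[N]$ with $|H|\le s$, build a code $C_H$ one row at a time. First choose the rows indexed by $H$ inside $\Pi$, each avoiding all proper subspaces of $\Pi$ spanned by earlier rows. Then choose the other rows, each avoiding all proper subspaces of $\mathbb F_q^k$ spanned by earlier rows. There are always fewer than $q$ subspaces to avoid, so this is possible.

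The rank of a set $U$ of coordinates is

$$\min\big(k,\ \min(|U\cap H|,k-1)+|U\setminus H|\big).$$

This equals $\min(k,|U|)$ unless $U\subseteq H$ and $|U|\ge k$. In particular, every set of rank below $k$ has size at most $s$. So $C_H$ is an $[N,k,N/2]_q$ code.

Run the algorithm on $C_\emptyset$, and let $S$ be its output. Suppose it makes fewer than $e^{\alpha k/2}/2$ queries. Form $H$ by keeping each distinct element of $S$ independently with probability $1-\alpha/2$.

By Markov's inequality, with probability at least $1/2$, fewer than $\alpha|S|$ elements of $S$ lie outside $H$. Each queried set of size at least $k$ lies inside $H$ with probability at most $e^{-\alpha k/2}$. So some $H$ has the first property and contains none of these sets.

On $C_H$ the algorithm receives the same answers and again outputs $S$. But the codeword defined by a normal vector of $\Pi$ vanishes on $H$, so $S$ is not $\alpha$-good. ■

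## 6 Conclusions

We have shown that an efficient deterministic version of the restriction theorem of [16], or of code sparsification, would give short certificates for the distance of random linear codes. Three questions remain.

- Are there explicit noisy interpolating sets of size $O(k)$ for spaces spanned by $k$ monomials, when all points of the field are available? Our reduction needs inputs whose rows are locally uniform, and it does not apply to that problem.
- Can the hypothesis be replaced by a worst-case one, such as $\mathrm{NP}\not\subseteq\mathrm{coNP}/\mathrm{poly}$?
- Which classes of codes admit deterministic sparsification? Cut codes of graphs do. Under our hypothesis, the subcodes of a single good code with large dual distance do not.
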